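# Maximum Entropy and the Price of a Non-Convex Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a linear constraint, the Maximum Entropy (MaxEnt) distribution minimizes worst-case expected logarithmic loss, and the value of this game is the maximum entropy. We determine the value of the $n$-round game when the constraint is not convex. For arbitrary constraints we find it up to an explicit additive constant. For smooth non-degenerate constraints we find it up to $o(1)$, in terms of curvature. We also describe the effect of singular constraints and of not knowing $n$.

## 1 INTRODUCTION

Grünwald (2000, Theorem 1) showed that, on a finite sample space and under a constraint $E_P[\phi]=t$, the MaxEnt distribution is the minimax strategy for logarithmic loss. He noted that the theorem fails for non-convex constraints, and proposed their analysis as a major goal. Later minimax theorems treat such constraints by passing to a convex hull. But the game is motivated by Kelly gambling over many rounds. For $n$ rounds the hull must be taken among distributions of whole sequences, and duality then gives an optimization problem which it does not solve.

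Here we evaluate the minimax loss $V_n$ of the $n$-round game. Suppose that the maximum entropy $h^*$ is attained on an $r$-dimensional manifold $F$ and that the constraint is non-degenerate. Our main result (Theorem 3) is

$$V_n=nh^*+\frac r2\ln\frac n{2\pi e}+\ln\int_F\ \prod_{i:\,a_i(u)<1}\sqrt{\frac{e^{a_i(u)-1}}{a_i(u)}}\ d\mathrm{vol}(u)+o(1).\tag{1}$$

The numbers $a_i$ measure how the constraint curves. For a linear constraint only $nh^*$ remains. The formula holds on general sample spaces. It gives an asymptotic answer to a question about multivariate non-convex alternatives left open by Grünwald, Hao and Balsubramani (2024).

Sections 2 and 3 fix notation and review the game. Section 4 treats arbitrary constraints and Section 5 singular ones. Section 6 proves (1), and Section 7 treats an unknown number of rounds.

## 2 PRELIMINARIES

Let $M$ be a $\sigma$-finite measure on $\Omega$ and let $\phi:\Omega\to\mathbf R^k$ be measurable. The entropy of $P$ is $\mathcal H_M(P)=E_P[-\ln(dP/dM)]$, and its *mean* is $E_P[\phi]$. For $A\subseteq\mathbf R^k$, $\mathcal C_A$ is the set of distributions whose mean exists and lies in $A$. The MaxEnt distribution with mean $t$ is $P_t$. It has $M$-density $p_t$ and entropy $h(t)$. A *constraint* is a non-empty set $T\subseteq\mathbf R^k$, and $h^*=\sup_Th$.

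**Regularity conditions** We work under one of the following.

**(F)** $\Omega$ is finite, $M$ is positive, and $T$ is any non-empty subset of the convex hull of $\phi(\Omega)$. We put $m=|\phi(\Omega)|$ and $T'=T$. Taking $\phi$ to be a vector of indicator functions shows that every non-empty set of distributions is of the form $\mathcal C_T$.

**(G)** $\Omega$ is arbitrary, $\phi$ is not $M$-a.e. confined to a hyperplane, and $\psi(\beta)=\ln\int e^{\beta\cdot\phi}dM$ is finite on a set with non-empty interior $B$. Put $\Theta=\nabla\psi(B)$ and extend $h$ to $\mathbf R^k$ by $h(t)=\inf_\beta[\psi(\beta)-\beta\cdot t]$. For $t\in\Theta$ we have $p_t=e^{\beta_t\cdot\phi-\psi(\beta_t)}$ with $\nabla\psi(\beta_t)=t$. We assume that:

- $T$ is closed, and either $T$ is bounded or $0\in B$;
- the set $F$ of maximizers of $h$ over $T$, which is then compact and non-empty, lies in $\Theta$;
- $\beta_u\ne0$ for $u\in F$. (Otherwise $p_u$ is constant and trivially $V_n=nh^*$.)

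We fix a finite union $K\subset\Theta$ of closed cubes with $F$ in its interior. We put $T'=T\cap K$ and $T_\delta=\{t\in T':h(t)\ge h^*-\delta\}$.

Under (G) we use standard properties of exponential families. Let $\Sigma_t$ be the covariance of $\phi$ under $P_t$. The *Fisher inner product* is $\langle v,w\rangle_t=v^T\Sigma_t^{-1}w$. Let $D(t\|s)$ be the Kullback-Leibler divergence of $P_t$ from $P_s$, and $\bar\phi=n^{-1}\sum_{i\le n}\phi(x_i)$. The function $h$ is analytic on $\Theta$, with $\nabla h=-\beta_t$ and $\nabla\beta_t=\Sigma_t^{-1}$. Uniformly in $s,t\in K$,

$$\ln\frac{p_s^n}{p_t^n}=n(\beta_s-\beta_t)\cdot(\bar\phi-t)-nD(t\|s),\tag{2}$$

$$|\beta_s-\beta_t|\le C|s-t|,\qquad c|s-t|^2\le D(t\|s)=\tfrac12\langle s-t,s-t\rangle_t+O(|s-t|^3),\tag{3}$$

$$E_t\exp(b\sqrt n\,|\bar\phi-t|)\le C_b\quad\text{for each fixed $b$ and all large $n$.}\tag{4}$$

**Notational Convention** $E_t$ is expectation under independent draws from $P_t$, and $p_t^n$ is the product density. Positive constants $c,C$ may change from line to line and never depend on $n$. The symbol $\asymp$ means equality up to such factors.

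## 3 REVIEW OF THE MAXENT GAME

Nature picks $P\in\mathcal C$ and draws $X^n\sim P^n$. Agent picks a probability density $q$ with respect to $M^n$. Put

$$\mathrm{LOSS}_n(P,q)=E_{P^n}[-\ln q(X^n)],\qquad V_n(\mathcal C)=\inf_q\sup_{P\in\mathcal C}\mathrm{LOSS}_n(P,q),$$

where an undefined expectation counts as $+\infty$. The conditional densities of $q$ are Kelly bets, so $-V_n(\mathcal C)$ is the largest expected log capital that Agent can guarantee. If $M$ is a probability measure, it is also the worst-case growth-optimal (GROW) value for testing $M$ against $\mathcal C$.

Throughout, $V_n=V_n(\mathcal C)$, where $\mathcal C$ is **any** set with $\{P_t:t\in T'\}\subseteq\mathcal C\subseteq\mathcal C_T$.

The information inequality gives $V_n\ge nh^*$. For $T=\{t\}$ there is equality, because $p_t$ is an equalizer:

$$E_P[-\ln p_t(X)]=h(t)\quad\text{for every $P$ with mean $t$.}\tag{5}$$

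Under (F) this is Theorem 1(d) of Grünwald (2000). Under (G) it follows from the form of $p_t$; more generally, $E_P[-\ln p_s]=h(t)+D(t\|s)$.

Mixing two strategies, with weights proportional to the exponentials of their worst-case losses, gives

$$e^{V_n(\mathcal C_1\cup\,\mathcal C_2)}\le e^{V_n(\mathcal C_1)}+e^{V_n(\mathcal C_2)}.\tag{6}$$

**Lemma 1** *Under (G) there are $\eta>0$ and densities $g_1,\dots,g_J$ such that every $P\in\mathcal C_{T\setminus K}$ has $E_P[-\ln g_j]\le h^*-\eta$ for some $j$. Hence $V_n(\mathcal C_{T\setminus K})\le n(h^*-\eta)+\ln J$.*

**Proof** The density $e^{\beta\cdot\phi-\psi(\beta)}$ has loss $\psi(\beta)-\beta\cdot t$ against mean $t$. If $0\in B$, use the $2k$ vectors $\beta=\pm\epsilon e_i$. Outside a large cube, one of them has loss below $h^*-1$. The remainder of $T\setminus\operatorname{int}K$ is compact and is covered by the open half-spaces $\{t:\psi(\beta)-\beta\cdot t<h^*\}$. Take a finite subcover and apply (6). ∎

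## 4 ARBITRARY CONSTRAINTS

We weight each MaxEnt distribution by the exponential of its entropy. For $A\subseteq T'$ define

$$S_n(A)=\int\sup_{t\in A}e^{nh(t)}p_t^n\,dM^n,\qquad S_n=S_n(T'),\qquad q_n^{me}=\frac1{S_n}\sup_{t\in T'}e^{nh(t)}p_t^n.$$

**Theorem 1** *(a) Under (F), for every $n\ge1$,*

$$\ln S_n-e^{-\gamma}(m-1)\le V_n\le\ln S_n,$$

*where $\gamma$ is Euler's constant, so that $e^{-\gamma}<0.562$. The strategy $q_n^{me}$ guarantees the upper bound.*

*(b) Under (G), $\ \ln S_n-\frac{k-1}2-o(1)\le V_n\le\ln S_n+o(1)$.*

*(c) If moreover $T=\{t:h(t)=h^*\}$ and $\mathcal C=\{P_t:t\in T\}$, then $V_n=\ln S_n-\frac{k-1}2+o(1)$.*

**Basic Interpretation** For $T=\{t\}$ we have $q_n^{me}=p_t^n$ and $\ln S_n=nh^*$. Together with $V_n\ge nh^*$, this is the original minimax equality. For any other $T$, the strategy $q_n^{me}$ remains minimax up to a constant that does not depend on $n$, $M$ or $T$.

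By (c), the constant in (b) is optimal. Apply (c) on $m$ points with $k=m-1$ indicator functions and $h^*$ slightly below the unconstrained maximum. This shows that $e^{-\gamma}$ cannot be replaced by any number below $1/2$.

**Example 1 (a disjunction)** Grünwald (2000) considers $P(X=1)\in\{0.1,0.95\}$ on $\{0,1\}$ with counting measure. Here $V_1=\ln2$, whereas $h^*=h(0.1)\approx0.325$. Since $S_n\le e^{nh(0.1)}+e^{nh(0.95)}$, the difference $V_n-nh^*$ tends to zero exponentially. So MaxEnt over the convex hull is right for one round, while the traditional maximum entropy is the right value for many rounds.

The lower bounds come from the following lemma.

**Lemma 2** *Let $A\subseteq T'$, and let $W:\Omega^n\times\Omega^n\to(0,\infty)$ be measurable, with $\ln W(x,\cdot)$ bounded for each $x$. Suppose that for all $x,y$ and all $t\in A$,*

$$E_t\ln W(x,Y)\ge\ln p_t^n(x),\qquad\int W(x,y)\,dM^n(x)\le e^\kappa.$$

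*Then $V_n\ge\ln S_n(A)-\kappa$.*

**Proof** Let $q$ have loss at most $v<\infty$ against every $P_t$ with $t\in A$. By Jensen's inequality,

$$\int W(x,y)q(y)\,dM^n(y)\ge E_t\Big[W(x,Y)\frac{q(Y)}{p_t^n(Y)}\Big]\ge p_t^n(x)\,e^{nh(t)-v}.$$

Take the supremum over $t$ and integrate over $x$. This gives $e^\kappa\ge e^{-v}S_n(A)$. ∎

**Lemma 3** *Assume (G), and partition $\mathbf R^k$ into grid cubes $\Delta$ of side $n^{-1/2}$. For large $n$, uniformly in $A\subseteq T'$,*

$$S_n(A)\asymp\sum_{\Delta:\,\Delta\cap A\ne\emptyset}\ \sup_{\Delta\cap A}e^{nh}.$$

**Proof** In each cube that meets $A$, choose $s_\Delta\in\Delta\cap A$ attaining at least half the supremum. By (2) and (3), every $t\in\Delta\cap A$ satisfies $p_t^n\le p_{s_\Delta}^n\exp(C\sqrt n|\bar\phi-s_\Delta|)$. Now (4) gives the upper bound.

For a large fixed $R$, each event $\{\sqrt n|\bar\phi-s_\Delta|\le R\}$ has $P_{s_\Delta}^n$-probability at least $1/2$. Each sequence belongs to at most $C$ of these events. This gives the lower bound. ∎

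**Proof of Theorem 1** *Upper bounds.* The normalized integrand of $S_n(A)$ is at least $e^{nh(t)}p_t^n/S_n(A)$ for every $t\in A$. So (5) gives

$$V_n(\mathcal C_A)\le\ln S_n(A).\tag{7}$$

This proves the upper bound in (a). For (b), add Lemma 1, (6) and $S_n\ge e^{nh^*}$.

*Lower bound in (a).* Let $\Omega_1,\dots,\Omega_m$ be the level sets of $\phi$. Spreading the mass of $\Omega_j$ in proportion to $M$ preserves the mean and maximizes the entropy. So $p_t=P_t(\Omega_j)/M(\Omega_j)$ on $\Omega_j$.

Let $H_i=1+\frac12+\dots+\frac1i$, with $H_0=0$. Let $n_j(y)$ count the entries of $y$ in $\Omega_j$, and define

$$W(x,y)=\prod_{j=1}^m\left(\frac{\exp(H_{n_j(y)}-H_n)}{M(\Omega_j)}\right)^{n_j(x)}.$$

We have $H_i=\int_0^1(1-(1-s)^i)\,ds/s$. So if $Z$ is binomial with parameters $n$ and $p$, then

$$H_n-E[H_Z]=\int_p^1\frac{1-(1-s)^n}s\,ds\le-\ln p.$$

This is the first hypothesis of Lemma 2.

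The sequence $e^{H_i}$ is convex. Indeed, this is the inequality $e^{s/(1+s)}+e^{-s}\ge2$ at $s=1/i$. Equality holds at $s=0$, and the left side increases because $(1+s)-(1+s)^{-1}\ge2\ln(1+s)$. Hence $e^{H_i}-1$ is superadditive, and

$$\int W(x,y)\,dM^n(x)=\Big(\sum_je^{H_{n_j(y)}-H_n}\Big)^n\le\big(1+(m-1)e^{-H_n}\big)^n.$$

Since $H_n>\ln n+\gamma$, Lemma 2 applies with $\kappa=e^{-\gamma}(m-1)$.

*Lower bound in (b).* Near $F$, the set $\{h=h^*\}$ is a smooth hypersurface, since $\nabla h\neq0$ there. A tubular neighborhood gives a smooth retraction $\rho$ onto it, defined near $F$ and with values in $K$. We choose it so that its derivative at points of the hypersurface is the Fisher-orthogonal projection $\Pi$ onto the tangent space. Outside a small neighborhood of $F$, let $\rho$ equal a fixed point of $F$. Put $\hat t=\rho(\bar\phi)$.

Let $\delta=n^{-3/4}$. Points $t\in T_\delta$ approach $F$ and lie within $O(\delta)$ of the hypersurface. So, with $\Pi$ taken at $\rho(t)$,

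$$\hat t-t=\Pi(\bar\phi-t)+O(\delta+|\bar\phi-t|^2).\tag{8}$$

By (3) and (4), uniformly in $t\in T_\delta$,

$$|E_t\beta_{\hat t}-\beta_t|=O(\delta),\qquad E_t|\hat t-t|=O(n^{-1/2}),\qquad nE_tD(t\|\hat t)=\tfrac{k-1}2+o(1).$$

Put $b_n=Cn^{1/4}$. By (2) and the triangle inequality there is $\epsilon_n\to0$ such that, for all $x$ and all $t\in T_\delta$,

$$\ln p_t^n(x)\le E_t\Big[\ln p^n_{\hat t(Y)}(x)+b_n|\bar\phi(x)-\hat t(Y)|+\tfrac{k-1}2+\epsilon_n\Big].$$

Take the expression in brackets as $\ln W(x,Y)$. By (4) and Jensen's inequality,

$$\int W(x,y)\,dM^n(x)\le e^{(k-1)/2+\epsilon_n}\,C^{b_n/\sqrt n}.$$

Lemma 2 now gives $V_n\ge\ln S_n(T_\delta)-\frac{k-1}2-o(1)$. Finally, Lemma 3 gives $S_n(T'\setminus T_\delta)\le Cn^{k/2}e^{nh^*-n^{1/4}}$. This is negligible beside $S_n(T_\delta)\ge e^{nh^*}$.

*Part (c).* Here $\hat t\in T$, so $q_n^{me}\ge e^{nh^*}p^n_{\hat t}/S_n$. By (2) and (8), uniformly in $t\in T$,

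$$\mathrm{LOSS}_n(P_t,q_n^{me})\le\ln S_n-E_t\ln\frac{p^n_{\hat t}}{p_t^n}=\ln S_n-(k-1)+\tfrac{k-1}2+o(1).\qquad∎$$

## 5 COUNTING THE MAXIMIZERS

From now on we assume (G). Let $N(\delta)$ be the least number of balls of radius $\sqrt\delta$ that cover $T_\delta$. Thus $N(1/n)$ counts the nearly maximal distributions that $n$ observations can tell apart.

**Theorem 2** *(a) $V_n-nh^*$ is bounded if and only if $N(\delta)$ stays bounded as $\delta\to0$.*

*(b) Let $T$ be semialgebraic, that is, a finite Boolean combination of polynomial inequalities. Then $N(\delta)\asymp\delta^{-\lambda}|\ln\delta|^\mu$ as $\delta\to0$, for a rational $\lambda\in[0,\frac{k-1}2]$ and an integer $\mu\ge0$. Moreover*

$$V_n=nh^*+\lambda\ln n+\mu\ln\ln n+O(1).$$

**Proof** The set $T_{j/n}$ meets at most $Cj^{k/2}N(j/n)$ grid cubes, and $T_{1/n}$ meets at least $cN(1/n)$. So Lemma 3 gives $S_n\ge cN(1/n)e^{nh^*}$ and, for integers $R\ge0$,

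$$S_n\big(\{t\in T':h(t)\le h^*-R/n\}\big)\le Ce^{nh^*}\sum_{j>R}e^{-j}j^{k/2}N(j/n).\tag{9}$$

Also $N(\delta)\le CN(1/n)$ for $1/(n+1)<\delta\le1/n$, and $N$ is bounded on every interval $[\delta_0,\infty)$. Part (a) follows from Theorem 1(b).

For (b) we use a theorem of Comte, Lion and Rolin (2000). It states that the volume of the fibers of a bounded globally subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms.

Since $h$ is analytic near $K$, the theorem applies to the $\sqrt\delta$-neighborhoods of $T_\delta$ for $0<\delta<1$. Their volume is $\asymp\delta^{k/2}N(\delta)$. Globally subanalytic functions of one variable have convergent Puiseux expansions at $0$. So this volume is a polynomial in $\ln\delta$ whose coefficients are Puiseux series, and its leading term gives the stated form of $N$.

We have $\lambda\ge0$ because $N\ge1$. We have $\lambda\le(k-1)/2$ because $T_\delta$ lies within $O(\delta)$ of a hypersurface. The form of $N$ implies $N(j/n)\le CN(1/n)$ for all $j\ge1$. Hence (9) with $R=0$ gives $S_n\asymp N(1/n)e^{nh^*}$. Apply Theorem 1(b). ∎

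The $\ln\ln n$ term does occur. Let $M$ be standard normal on $\mathbf R^3$ and $\phi(x)=x$, so that $h(t)=-|t|^2/2$. Take $T=\{|t|^2\ge1+(t_1t_2)^4\}$. Up to constants, $T_\delta$ is a layer of thickness at most $\delta$ over the part of the unit sphere where $|t_1t_2|\le\delta^{1/4}$. So $N(\delta)\asymp\delta^{-3/4}|\ln\delta|$, and

$$V_n=-\tfrac n2+\tfrac34\ln n+\ln\ln n+O(1).$$

## 6 THE EXACT VALUE OF THE GAME

**Definition 1** *$T$ is* regular *if there is a smooth embedded submanifold $L$ of $\Theta$, with $F\subseteq L\subseteq T$, such that:*

1. *$F$ is a smooth $r$-dimensional submanifold without boundary. For $u\in F$, let $\mathcal N_u$ be the Fisher-orthogonal complement of the tangent space of $F$ in that of $L$. The Hessian of $-h|_L$ at $u$ is positive definite on $\mathcal N_u$.*
2. *Every $t\in T$ near $F$ has a point $t'\in L$ with $|t-t'|\le C(h(t')-h(t))$.*

*We write this Hessian as $\langle v,A_uv\rangle_u$ with $A_u$ self-adjoint, and call its eigenvalues $a_i(u)$.*

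Condition 2 is trivial if $T$ is a manifold. It also holds if $T$ is given near $F$ by smooth equalities and inequalities whose active gradients are independent, provided the active inequalities have non-zero Lagrange multipliers. In that case $L$ is the set where the active constraints hold with equality. To find $t'$, use the active constraint functions as coordinates and set them to zero.

**Theorem 3** *If $T$ is regular, then (1) holds. Here $\mathrm{vol}$ is Fisher volume on $F$, or counting measure if $r=0$. In particular, if the MaxEnt distribution is unique,*

$$V_n-nh^*\longrightarrow\frac12\sum_{i:\,a_i<1}(a_i-1-\ln a_i).$$

A flat direction has $a_i=1$. A direction with $a_i<1$ bends toward higher entropy, and only such directions cost anything.

**Example 2 (bending a constraint)** Let $M$ be standard normal on $\mathbf R^2$, $\phi(x)=x$, and $T=\{t_1\ge1-\kappa t_2^2/2\}$. On the boundary, $|t|^2=1+(1-\kappa)t_2^2+\kappa^2t_2^4/4$. Put $G(s)=-\frac12(s+\ln(1-s))$.

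| Curvature | Maximizers | $V_n-nh^*$ |
|---|---|---|
| $\kappa\le0$ (convex) | one | $0$ |
| $0<\kappa<1$ | one, with $a=1-\kappa$ | $G(\kappa)+o(1)$ |
| $\kappa=1$ | one, degenerate | $\frac14\ln n+O(1)$ |
| $\kappa>1$ | two, with $a=1-\frac1{2\kappa-1}$ | $\ln2+G(\frac1{2\kappa-1})+o(1)$ |

The first row is classical, the third follows from Theorem 2, and the other two from Theorem 3.

**Proof of Theorem 3** Put

$$\tilde a_i=\min(a_i,1),\qquad\Gamma(u)=\tfrac12\sum_i(\tilde a_i-1-\ln\tilde a_i),\qquad I=\int_Fe^\Gamma d\mathrm{vol}.$$

We must show that $V_n-c_n\to0$, where $c_n=nh^*+\frac r2\ln\frac n{2\pi e}+\ln I$.

*Step 1: a prior.* Parametrize a small tube around $F$ in $L\cap K$ by $\tau(u,v)=u+v+O(|v|^2)$, with $u\in F$ and $v\in\mathcal N_u$. The base point $u$ is a Lipschitz function of $\tau(u,v)$, and

$$h(\tau(u,v))=h^*-\tfrac12\langle v,A_uv\rangle_u+O(|v|^3).\tag{10}$$

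By (10) and Condition 2, $T_\delta$ lies within $O(\sqrt\delta)$ of $F$. Hence $N(j/n)\le Cn^{r/2}$ for all $j\ge1$.

Draw $u$ from the density $w=e^\Gamma/I$ on $F$. Then draw $v\in\mathcal N_u$ from the centered normal distribution whose covariance operator $\Lambda_u$ is the positive part of $A_u^{-1}-\mathrm{Id}$. Both $w$ and $\Lambda_u$ are continuous in $u$. Let $\pi_n$ be the law of $\tau(u,v/\sqrt n)$, using $u$ instead if $v/\sqrt n$ falls outside the tube. Put $q_n=\int p_s^n\,d\pi_n(s)$.

*Step 2: the loss of $q_n$.* For $t\in K$ define the convex function

$$f_{n,t}(z)=\ln\Big(n^{r/2}\int\exp\big(\sqrt n(\beta_s-\beta_t)\cdot z-nD(t\|s)\big)\,d\pi_n(s)\Big).$$

By (2) and (5), every $P$ with mean $t$ satisfies

$$\mathrm{LOSS}_n(P,q_n)=nh(t)+\tfrac r2\ln n-E_{P^n}f_{n,t}\big(\sqrt n(\bar\phi-t)\big).\tag{11}$$

Write $d=\sqrt n|s-t|$. By (3), the integrand is at most $\exp(C|z|^2-cd^2)$. Also, $\pi_n$ gives mass at most $C\varrho^r$ to every ball of radius $\varrho$. Therefore, uniformly in $n$ and $t$,

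$$f_{n,t}(z)\le C(1+|z|^2).\tag{12}$$

Now let $u_n\to u$ in $F$, let $v_n\in\mathcal N_{u_n}$ tend to $v$, and let $t_n=u_n+v_n/\sqrt n+o(n^{-1/2})$. Write $f_n=f_{n,t_n}$. We compute the limit of $f_n$.

Points $s$ whose base point lies outside a fixed neighborhood of $u$ contribute exponentially little. Write the other base points as $u_n+y/\sqrt n+O(|y|^2/n)$, with $y$ tangent to $F$. Then:

- $n^{r/2}d\mathrm{vol}$ tends to $dy$;
- $\sqrt n(s-t_n)$ tends to $y+v'-v$, where $v'$ is centered normal with covariance $\Lambda_u$;
- $d\ge c|y|-C$, by the Lipschitz property.

By dominated convergence, with all inner products taken at $u$,

$$e^{f_n(z)}\to w(u)\,E_{v'}\!\int\exp\big(\langle y+v'-v,z\rangle-\tfrac12\langle y+v'-v,\,y+v'-v\rangle\big)\,dy=:e^{f(z)}.$$

Use Fisher-orthonormal coordinates. Let $z_F$ be the component of $z$ tangent to $F$, and let $z_i,v_i$ be the components along the eigenvectors of $A_u$. The Gaussian integrals give

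$$f(z)=\ln\big((2\pi)^{r/2}w(u)\big)+\tfrac12|z_F|^2+\tfrac12\sum_i\big(\ln\tilde a_i+z_i^2-\tilde a_i(z_i+v_i)^2\big).$$

So $f$ is quadratic, with Hessian between $0$ and $\mathrm{Id}$ in these coordinates. If $Z$ has mean zero and covariance $\Sigma_u$, then

$$Ef(Z)=\tfrac r2\ln(2\pi e)-\ln I-\tfrac12\sum_i\tilde a_iv_i^2.\tag{13}$$

The functions $f_n$ are convex, so they converge locally uniformly. Convexity also gives $f_n(z)\ge2f_n(0)-f_n(-z)$, so (12) yields $|f_n(z)|\le C(1+|z|^2)$ for large $n$. It follows that

$$Ef_n(Z_n)-Ef(Z_n)\to0\quad\text{whenever the $Z_n$ have bounded fourth moments.}\tag{14}$$

*Step 3: the lower bound.* The mixture $q_n$ minimizes the $\pi_n$-average loss. Hence

$$V_n\ge\int\mathrm{LOSS}_n(P_t,q_n)\,d\pi_n(t).$$

Fix $(u,v)$ as drawn in Step 1 and let $t_n=\tau(u,v/\sqrt n)$. By (4), (10), (11), (13) and (14),

$$\mathrm{LOSS}_n(P_{t_n},q_n)-c_n\to-\tfrac12\sum_i(a_i-\tilde a_i)v_i^2.$$

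This limit is zero, since almost surely $v_i=0$ whenever $a_i\ge1$. By (10)–(12), the left side is at least $-C(1+|v|^2)$, which is integrable. Fatou's lemma gives $\liminf(V_n-c_n)\ge0$.

*Step 4: distributions with too little spread.* Nature could increase (11) by keeping the mean and lowering the covariance. We show that Agent can exploit any such choice.

Fix $\epsilon\in(0,1/3)$. Choose $b$ such that

$$E_u[(\phi-u)(\phi-u)^T\mathbf 1_{|\phi|\le b}]\succeq(1-\epsilon)\Sigma_u\quad\text{for all }u\in F.$$

Call a distribution $P$ with mean $t$ *spread* if $E_P[(\phi-t)(\phi-t)^T\mathbf 1_{|\phi|\le b}]\succeq(1-2\epsilon)\Sigma_t$.

Suppose that $t\in T'$ is close to $F$ and that $P$ is not spread. Then the inequality fails in the direction of some unit vector. Take a sufficiently fine finite net of pairs $(u,e)$ with $u\in F$ and $|e|=1$. For a pair close to $t$ and to that unit vector, the function $\xi=(e\cdot(\phi-u))^2\mathbf 1_{|\phi|\le b}$ satisfies

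$$E_P\xi\le E_u\xi-c\epsilon.$$

Moreover $0\le\xi\le b'$, and neither $c$ nor $b'$ depends on the net.

For $0<\alpha\le1/(2b')$, consider the density $p_u\cdot(1-\alpha(\xi-E_u\xi))$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, its one-round loss against $P$ is at most

$$h(t)+D(t\|u)-\alpha c\epsilon+\alpha^2b'^2.$$

First choose $\alpha$ small. Then make the net fine and the neighborhood of $F$ small. The loss is then at most $h^*-\eta'$ for a fixed $\eta'>0$. By (6), the game against all such $P$ has value at most $n(h^*-\eta')+C$.

*Step 5: spread distributions.* Fix $R$, and let $P_n$ be spread with mean $t_n\in T_{R/n}$. By Condition 2 and (10), every subsequence has a further subsequence of the kind considered in Step 2, along which

$$nh(t_n)\le nh^*-\tfrac12\sum_ia_iv_i^2+o(1).$$

Let $U_j$ be the indicator that $|\phi(X_j)|\le b$ and that an independent coin with success probability $1-\epsilon$ succeeds. Put

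$$Y_j=E[\phi(X_j)-t_n\mid U_j,\,U_j\phi(X_j)].$$

The $Y_j$ are i.i.d. with mean zero. They equal $\phi(X_j)-t_n$ on $\{U_j=1\}$. They are constant on $\{U_j=0\}$, which has probability at least $\epsilon$. Hence $|Y_j|\le(b+|t_n|)/\epsilon$, and their covariance is at least $(1-3\epsilon)\Sigma_{t_n}$.

Put $Z_n=n^{-1/2}\sum_jY_j$. Conditional Jensen's inequality, (14) and the bound on the Hessian of $f$ give

$$Ef_n\big(\sqrt n(\bar\phi-t_n)\big)\ge Ef_n(Z_n)\ge Ef(Z)-\tfrac32k\epsilon-o(1).$$

Insert this and (13) into (11), and use $\tilde a_i\le a_i$. For large $n$, the loss of $q_n$ is at most $c_n+2k\epsilon$ against every spread distribution with mean in $T_{R/n}$.

*Step 6: the upper bound.* Split $\mathcal C_T$ into four parts:

- means outside $K$, handled by Lemma 1;
- means in $T'\setminus T_{R/n}$, handled by (7), (9) and $N(j/n)\le Cn^{r/2}$;
- means in $T_{R/n}$ with $P$ not spread, handled by Step 4;
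- the rest, handled by Step 5.

By (6),

$$\limsup_ne^{V_n-c_n}\le e^{2k\epsilon}+C\sum_{j>R}e^{-j}j^{k/2},$$

where $C$ does not depend on $\epsilon$ or $R$. Let $\epsilon\to0$ and $R\to\infty$. ∎

## 7 AN UNKNOWN NUMBER OF ROUNDS

Under a linear constraint, one strategy is minimax for all $n$. Curvature destroys this property. Call $(q_n)$ *horizon-free* if the $q_n$ are the marginal densities of a single distribution $Q$ on $\Omega^\infty$.

**Theorem 4** *Let $T$ be regular with $F=\{u\}$, and let $a$ be the smallest of $1$ and the $a_i(u)$. Then*

$$\inf_{(q_n)\text{ horizon-free}}\ \limsup_{n\to\infty}\ \frac{\sup_{P\in\mathcal C}\mathrm{LOSS}_n(P,q_n)-nh^*}{\ln\ln n}=1-a.$$

**Proof** *Upper bound.* Fix $\epsilon\in(0,a)$. By (3), (10) and Condition 2, we may take $K$ to be a cube centered at $u$ so small that $h^*-h(t)\ge(a-\epsilon)D(t\|u)$ on $T\cap K$.

Let $Q$ be a mixture of i.i.d. distributions, with three components of equal weight. The first is $P_u$. The second is the uniform mixture of the distributions in Lemma 1. The third gives to $P_s$, for each $s=u+2^{-j}i\in K$ with $j\ge1$ and $i\in\mathbf Z^k$, a weight proportional to

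$$\frac1{j\,\ln^2(j+1)\,(1+|i|)^{k+1}}.$$

Means outside $K$ have loss at most $nh^*+C$. For a mean $t\in T\cap K$, put $x=nD(t\|u)$. Take $j=\lceil\log_2\sqrt n\rceil$ and round $t$ toward $u$ on the $j$-th grid. Then $nD(t\|s)\le C$ and $|i|\le C\sqrt x$. Comparing $Q$ with $P_u$ and with $P_s$ gives

$$\mathrm{LOSS}_n(P,q_n)-nh^*\le\min\{x,\ \ell_n+C\ln(1+x)\}-(a-\epsilon)x+C,$$

where $\ell_n\sim\ln\ln n$ does not depend on $t$. Treating $x\le\ell_n$ and $x>\ell_n$ separately bounds this by $(1-a+\epsilon)\ell_n+O(\ln\ell_n)$.

*Lower bound.* Since $V_n\ge nh^*$, we may assume $a<1$. Let $e$ be a Fisher-unit eigenvector for $a$. Fix a small $\epsilon>0$ and put

$$n_j=j!,\qquad t_j=\tau\Big(u,\sqrt{2(1+2\epsilon)(\ln j)/n_j}\;e\Big),\qquad \mathcal A_j=\Big\{\sqrt{n_j}\,\langle\bar\phi_{n_j}-u,e\rangle_u\ge\sqrt{2(1+\epsilon)\ln j}\Big\},$$

where $\bar\phi_{n_j}$ averages the first $n_j$ outcomes. By Chebyshev's inequality, $P_{t_j}^\infty(\mathcal A_j)\to1$.

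Now let $i<j$. Under $P_{t_j}$, the statistic defining $\mathcal A_i$ has mean $O(\sqrt{(\ln j)/j})$. After centering, its log moment generating function at $\theta=\sqrt{2(1+\epsilon)\ln i}$ is $(1+o(1))\theta^2/2$ as $i\to\infty$, uniformly in $j>i$. Chernoff's bound gives $P_{t_j}^\infty(\mathcal A_i)\le i^{-1-\epsilon/2}$ for $j>i\ge i_0$.

Enlarge $i_0$ so that these bounds sum to less than $\epsilon/2$. The events $\mathcal A_j'=\mathcal A_j\setminus\bigcup_{i_0\le i<j}\mathcal A_i$, $j\ge i_0$, are disjoint. They satisfy $P_{t_j}^\infty(\mathcal A_j')\ge1-\epsilon$ for large $j$.

By disjointness, any $Q$ has $Q(\mathcal A_j')\le1/j$ for infinitely many $j$. For these $j$, the data processing inequality and (10) give

$$\mathrm{LOSS}_{n_j}(P_{t_j},q_{n_j})-n_jh^*\ge(1-\epsilon)\ln j-\ln2-\big(a(1+2\epsilon)+o(1)\big)\ln j.$$

Since $\ln\ln n_j\sim\ln j$, letting $\epsilon\to0$ completes the proof. ∎

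## 8 FINAL REMARKS

**What remains open** We have not found the exactly minimax strategy at finite $n$. The best constant in Theorem 1(a) lies in $[1/2,e^{-\gamma}]$. Theorems 2–4 require the maximizers to lie in $\Theta$, and Theorem 2 does not identify the constant term for singular constraints.

**Related Work** For convex constraints, the minimax theorem goes back to Topsøe (1979). Grünwald and Dawid (2004) extended it to general losses and sample spaces. Ram, Larsson, Ruf and Ramdas (2026) prove duality for bounded bets and arbitrary hypotheses, in terms of weak-* closed convex hulls. These results do not evaluate $V_n$ for non-convex constraints. On a finite space, universal coding (Krichevsky & Trofimov, 1981) gives $V_n=nh^*+O(\ln n)$.

The closest work is Grünwald, Hao and Balsubramani (2024), who study constraints that surround the unconstrained maximizer. They characterize the optimal strategy for $k=1$ and leave $k>1$ open. They obtain $\frac{k-1}2\ln n+O(1)$ for a regret version of the game, and use it for the present game when the complement of $T$ is a Kullback-Leibler ball. That is the case of (1) in which $F$ is a whole level set and the product is empty. It is an instance of the formula of Clarke and Barron (1994). The gap of $1/2$ per dimension in Theorem 1(c) is likewise classical for smooth models (compare Rissanen, 1996).

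Several tools are borrowed. The strategy $q_n^{me}$ is Shtarkov's (1987) normalized maximum likelihood with a luckiness function (Grünwald, 2007), here the entropy. Lemma 2 rests on the Gibbs variational inequality, and harmonic numbers as estimates of logarithms are familiar from Grassberger (2003). Covering numbers govern minimax redundancy in Haussler and Opper (1997) and Mourtada (2023). Expansions in $\ln n$ and $\ln\ln n$ occur for marginal likelihoods in Watanabe (2009). The covariance $\Lambda_u$ comes from Gaussian water-filling, and Step 4 resembles the local tilting of Takeuchi and Barron (2024). Theorem 4 adapts iterated-logarithm arguments of Farrell (1964) and Robbins (1970).
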